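# How Many Integer Variables Does Non-Concave Battery Charging Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Löbel, Borndörfer and Weider showed that charging with dynamic rates can be modeled without integer variables if the maximum charge rate is a concave function of the state of charge. We determine the cost of dropping concavity. Fix a recharge window, a cut-off charge state, and a power profile whose constant voltage part is twice continuously differentiable and not concave below the cut-off. For every sufficiently large number $T$ of time steps and every sufficiently small error $\varepsilon$, the minimum number of integer variables in a mixed-integer convex model of the charge plans is $\Theta(T\log(1+\varepsilon^{-1/p}/T))$. Here $p=2$ if the model must predict the final charge state under arbitrary per-step energy limits, and $p=3$ if it only has to reproduce the charge states. The lower bounds hold for models of any size. The upper bounds are attained by mixed-binary linear programs with $O(T\varepsilon^{-1/2})$ variables and constraints that never overestimate the battery. In particular, the number of binary variables can be bounded independently of the time discretization.

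**2012 ACM Subject Classification** Mathematics of computing → Integer programming; Applied computing → Transportation

**Keywords and phrases** Electric Vehicle Scheduling, Non-linear Charging, Dynamic Recharge Rate, Mixed-Integer Convex Representability, Lower Bounds

## 1 Introduction and Problem Overview

An electric vehicle schedule that respects grid limits has to specify how much energy each vehicle receives in each time step. The amount a battery can accept depends on its *state of charge* (*soc*) through a *charging power profile*. Löbel, Borndörfer and Weider [4] bound the energy of each step by a *charge increment function* of the preceding *soc*, and prove that this constraint is convex whenever the profile is concave. Linear inequalities then describe a recharge event to any accuracy. In [5] they build an electric bus scheduling model on this approach. Concavity is a real restriction, however. In the battery model of [4, Example 2] it requires the open circuit voltage to be convex throughout the constant voltage phase, which fails if the voltage levels off anywhere in that range.

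The usual remedy for non-convexity is a piecewise linear approximation in which binary variables select the segment. It is applied to charge curves in [7] and, separately for each time step, to *soc*-dependent efficiencies in [10]. With the logarithmic formulations of [8] or [1], a recharge event of $T$ steps can be modeled up to an error $\varepsilon$ with $O(T\log(1/\varepsilon))$ binary variables. Some of these can be saved because the *soc* visits the segments in order, but the number of possible segment sequences still grows with $T$.

In the other direction, the midpoint lemma of [6] bounds the number of integer variables in any mixed-integer convex formulation. Applied to a single step, it gives $\Omega(\log(1/\varepsilon))$. The bounds of [2] concern combinatorial polytopes and formulations of restricted size. We know of no earlier work that determines the number of integer variables for a whole recharge event. The steps of such an event cannot be treated as independent, since the *soc* moves slowly and losses can be made up later.

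In this paper we close the gap up to constant factors. For every non-concave profile with a twice continuously differentiable constant voltage part, a fixed recharge window and cut-off *soc*, large $T$ and small $\varepsilon$, the answer is

$$\Theta\Big(T\log\big(1+\varepsilon^{-1/p}/T\big)\Big). \tag{1}$$

We have $p=2$ if the model has to be accurate under per-step energy limits, and $p=3$ if only the charge states have to be accurate. On sufficiently fine time grids, the best error attainable with $k$ integer variables is thus of order $k^{-2}$ and $k^{-3}$, respectively. The exponential convergence known for a single step is lost, but further refinement of the grid costs no additional integer variables.

Our lower bound combines the parity argument of [6] with a Gilbert–Varshamov count. Our formulation splits off a quadratic term as in [1], replaces it by a tangent as in the concave-convex procedure [9], and locates the tangent points coarsely by the lattice path encoding of Lipschitz functions from [3]. The new ingredients are a family of mutually incompatible charge plans and an encoding that updates less significant digits less often. The latter improves the charge state error from $k^{-2}$ to $k^{-3}$.

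## 2 Charge Plans and Their Models

We use the battery model of [4] with a twice differentiable profile, as in its error analysis.

▶ **Definition 1.** *A* profile *is a continuous non-increasing function $f$ on $[0,1]$, positive on $[0,1)$ and zero at $1$, that equals a constant $f_{CC}$ on $[0,y_V]$ and a twice continuously differentiable function $f_{CV}$ on $[y_V,1]$. Its* maximum power charge curve *$\zeta$ solves $\zeta'=f(\zeta)$ with $\zeta(0)=0$.*

As $f$ is Lipschitz, $\zeta$ never reaches $1$ and is a bijection from $[0,\infty)$ to $[0,1)$. Chargers stop at a positive minimum current, so we fix a cut-off *soc* $y_{max}\in(y_V,1)$ and put $t_{max}=\zeta^{-1}(y_{max})$. We call $f$ *non-concave* if it is not concave on $[0,y_{max}]$. Equivalently, $f''>0$ somewhere in $(y_V,y_{max})$.

A recharge window of fixed length $H$ is divided into $T$ steps of length $\theta=H/T$, numbered $0,\dots,T-1$. The charge increment function is

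$$\Delta\zeta(y)=\zeta(\zeta^{-1}(y)+\theta)-y .$$

All constants, including those in asymptotic notation, depend only on $f$, $y_{max}$ and $H$. We will use

$$L=\max|f_{CV}'|,\qquad \kappa=\max\{0,\max f_{CV}''\},\qquad \mu=f(\zeta(t_{max}+H))>0 .$$

Note that $\mu\le\zeta'\le f_{CC}$ on $[0,t_{max}+H]$.

▶ **Lemma 2.** *The following hold on $[0,y_{max}]$.*

(i) *$\Delta\zeta\ge\mu\theta$ and $-L\theta\le(\Delta\zeta)'\le0$.*

(ii) *The function $h(y)=\Delta\zeta(y)-\kappa\theta y^2/2$ is continuously differentiable and concave.*

(iii) *If $y>y_V$ and $f''\ge\gamma>0$ on $[y,y+\Delta\zeta(y)]$, then $(\Delta\zeta)''(y)\ge\gamma\theta\mu^2/f_{CC}^2$.*

**Proof.** Let $g=y+\Delta\zeta(y)$. Monotonicity of $f$ gives $\mu\theta\le\theta f(g)\le g-y\le\theta f(y)$. As in [4], differentiation yields

$$(\Delta\zeta)'(y)=\frac{f(g)-f(y)}{f(y)},\qquad (\Delta\zeta)''(y)=\big(f'(g)-f'(y)\big)\frac{f(g)}{f(y)^2}.$$

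The first expression is continuous and gives (i). The second is valid except at the at most two points where $y=y_V$ or $g=y_V$, and gives (iii). Since $f'$ can only jump downwards at $y_V$, we have $f'(g)-f'(y)\le\kappa(g-y)\le\kappa\theta f(y)$. Hence $(\Delta\zeta)''\le\kappa\theta$, which proves (ii). ◀

▶ **Definition 3.** *For $y=(y_0,\dots,y_T)$ let $\varphi_i(y)=y_{i+1}-y_i$. The set of* plans *is*

$$Y=\{y\in[0,y_{max}]^{T+1}\mid 0\le\varphi_i(y)\le\Delta\zeta(y_i)\text{ for all steps }i\}.$$

*The* delays *of $y\in[0,y_{max}]^{T+1}$ are $d_i=t_{max}+i\theta-\zeta^{-1}(y_i)\in[0,t_{max}+H]$.*

The delay stays constant in a step at full power and grows by $\theta$ in an idle step. Applying $\zeta^{-1}$ to $y_i\le y_{i+1}\le y_i+\Delta\zeta(y_i)$ and using $\zeta'\ge\mu$ gives the following.

▶ **Observation 4.** *A vector $y\in[0,y_{max}]^{T+1}$ is a plan if and only if $0\le d_{i+1}-d_i\le\theta$ for all $i$. In that case its unused increments $u_i=\Delta\zeta(y_i)-\varphi_i(y)$ satisfy $u_i\ge\mu(d_{i+1}-d_i)$.*

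▶ **Definition 5.** *A* model with $k$ integer variables *is a set*

$$S=\{x\in\mathbb R^{T+1}\mid (x,v,z)\in M\text{ for some }v\in\mathbb R^{s},\ z\in\mathbb Z^k\},$$

*where $s$ is arbitrary and $M$ is any convex set. It is* safe *if $S\subseteq Y$.*

▶ **Definition 6.** *A vector $x$* $\varepsilon$-tracks *$y$ if $|x_i-y_i|\le\varepsilon$ for all $i$. It* $\varepsilon$-replaces *$y$ if*

$$x_0=y_0,\qquad \varphi_i(x)\le\varphi_i(y)\text{ for all }i,\qquad x_T\ge y_T-\varepsilon .$$

*A model $S$ has* tracking error *at most $\varepsilon$ if every point of $Y$ is $\varepsilon$-tracked by a point of $S$, and every point of $S$ by a point of $Y$. The* budget error *is defined in the same way with $\varepsilon$-replacement.*

The tracking error is the Hausdorff distance in the maximum norm. It is the relevant measure if side constraints bound the *soc* from above and below. The budget error is the relevant measure under grid limits. It is at most $\varepsilon$ exactly if, for every initial *soc* and all upper limits on the increments, a final *soc* attainable in one of $S$ and $Y$ is attainable in the other up to a loss of $\varepsilon$.

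If $x$ $\varepsilon$-replaces $y$, then $y_i-x_i$ grows monotonically from $0$ to at most $\varepsilon$, so $x$ also $\varepsilon$-tracks $y$. Both relations are preserved under taking midpoints, and errors add up when the relations are composed.

From now on, $p=3$ refers to the tracking error and $p=2$ to the budget error. We abbreviate $\psi(T,N)=T\log_2(1+N/T)$. This function is increasing in both arguments and homogeneous of degree one, so scaling an argument by a constant changes it by at most a constant factor. Moreover, $\psi(N,N)=N$ and $\psi(T,N)\le2N$.

## 3 Lower Bounds for Non-Concave Profiles

Let $f$ be non-concave. Choose an interval $[a_1,a_2]\subset(y_V,y_{max})$ of positive length on which $f''\ge\gamma>0$, and let

$$H_0=\min\{H,\ \zeta^{-1}(a_2)-\zeta^{-1}(a_1)\}.$$

If two plans charge at full power from different states in this interval, their average charges faster than the battery allows. Dynamic rates let us produce this situation many times within one recharge event.

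▶ **Lemma 7.** *There is a constant $c>0$ with the following property. Let $1\le n\le H_0/(3\theta)$ and $R\ge4$ be integers. If a model with $k<\frac n4\log_2R$ integer variables has error at most $\varepsilon$, then $\varepsilon\ge c\,n^{-p}R^{-2}$.*

**Proof.** Let $b=\lfloor H_0/(3n\theta)\rfloor$ and $\delta=b\theta$, so that $H_0/(6n)\le\delta\le H_0/(3n)$. For each word $\omega\in\{0,\dots,R-1\}^n$ we define a plan $y^\omega$ through its delays. It starts at $a_1$, runs through $n$ rounds, and then idles. Round $\nu$ has three phases of $b$ steps each, in which the delay grows per step by

$$\theta\,\omega_\nu/R,\qquad 0,\qquad\text{and}\qquad\theta\,(1-\omega_\nu/R),$$

respectively. The rounds last at most $H_0$ in total. Hence all states lie in $[a_1,a_2]$, and $y^\omega$ is a plan by Observation 4. Every round adds $\delta$ to the delay regardless of $\omega$. In the second phase of round $\nu$, the plan therefore charges at full power with delay $d_0+(\nu-1)\delta+\delta\omega_\nu/R$.

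For each $\omega$, choose a point $x^\omega$ of the model that $\varepsilon$-tracks or $\varepsilon$-replaces $y^\omega$, as appropriate, with a witness $(x^\omega,v^\omega,z^\omega)\in M$. Classify the words by $z^\omega\bmod2$. Some class has at least $R^n/2^k>R^{3n/4}$ words. At most $2^nR^{n/4}\le R^{3n/4}$ words differ from a given word in at most $n/4$ positions. So this class contains words $\omega,\omega'$ that differ in more than $n/4$ positions.

The vector $(z^\omega+z^{\omega'})/2$ is integral, so $(x^\omega+x^{\omega'})/2$ belongs to the model. Consequently, some plan $\hat y\in Y$ $2\varepsilon$-tracks or $2\varepsilon$-replaces $\bar y=(y^\omega+y^{\omega'})/2$. In both cases the gaps $w_i=\bar y_i-\hat y_i$ satisfy $|w_i|\le2\varepsilon$.

Call a step $i$ *critical* if it lies in the second phase of a round with $\omega_\nu\ne\omega'_\nu$. Then both plans charge at full power and $|y_i^\omega-y_i^{\omega'}|\ge\mu\delta/R$. Both plans end the step at a state of at most $a_2$, so Lemma 2(iii) applies to all states between $y_i^\omega$ and $y_i^{\omega'}$. We obtain

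$$\varphi_i(\bar y)=\frac{\Delta\zeta(y_i^\omega)+\Delta\zeta(y_i^{\omega'})}{2}\ge\Delta\zeta(\bar y_i)+\theta\beta,\qquad\text{where }\beta=\frac{\gamma\mu^4\delta^2}{8f_{CC}^2R^2}.$$

On the other hand, $\varphi_i(\hat y)\le\Delta\zeta(\hat y_i)\le\Delta\zeta(\bar y_i)+2L\theta\varepsilon$ by Lemma 2(i). Every critical step thus satisfies

$$w_{i+1}-w_i\ge\theta(\beta-2L\varepsilon). \tag{2}$$

For the tracking error, we sum (2) over one critical phase. This gives $4\varepsilon\ge\delta(\beta-2L\varepsilon)$, and hence $\varepsilon\ge\delta\beta/(4+2LH)$.

For the budget error, $w_0=0$ and $w$ is non-decreasing, so we may sum (2) over all critical steps. Their total duration lies between $n\delta/4$ and $H$, and hence $\varepsilon\ge n\delta\beta/(8+8LH)$.

Both claims follow from $\delta\ge H_0/(6n)$. ◀

▶ **Theorem 8.** *Let $f$ be a non-concave profile. For all sufficiently large $T$ and all sufficiently small $\varepsilon>0$, every model with error at most $\varepsilon$ has $\Omega(\psi(T,\varepsilon^{-1/p}))$ integer variables.*

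**Proof.** Assume $T\ge3H/H_0$ and $\varepsilon\le c/32$, and put

$$N=\Big(\frac{c}{32\varepsilon}\Big)^{1/p},\qquad n=\Big\lfloor\min\Big\{N,\frac{H_0}{3\theta}\Big\}\Big\rfloor,\qquad R=\Big\lfloor\frac{4N}{n}\Big\rfloor .$$

Then $n\ge1$ and $R\ge\max\{4,1+N/n\}$. Also $n^pR^2\le16N^p$, so $c\,n^{-p}R^{-2}\ge2\varepsilon$. Lemma 7 now forces $k\ge\frac n4\log_2R\ge\psi(n,N)/4$.

If $n=\lfloor N\rfloor$, then $\psi(n,N)\ge n\ge N/2\ge\psi(T,N)/4$. Otherwise $n\ge TH_0/(6H)$, and again $\psi(n,N)=\Omega(\psi(T,N))$. ◀

Letting $\varepsilon$ tend to zero shows that, for such $f$ and $T$, the set $Y$ has no exact mixed-integer convex formulation at all.

## 4 Recharge Modeling with Shared Binary Variables

By Lemma 2(ii), $\Delta\zeta$ is a concave function plus a multiple of $y^2$. Replacing $y^2$ by any of its tangents is safe, and the loss is quadratic in the distance to the tangent point. We use binary variables only to select these points.

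A tangent point has to be very precise only if the delay is nearly constant for a long time, because otherwise there is unused power with which to catch up. While the delay is nearly constant, its binary digits rarely need an update. This suggests sharing the less significant digits among many steps.

Fix integers $1\le b\le T$ and $r\ge0$ such that $b=1$ or $r=0$. Let

$$n=\lceil T/b\rceil,\qquad\delta=b\theta,\qquad\rho=2^{-r}\delta,\qquad J=\begin{cases}0,&p=2,\\ \lceil\log_4n\rceil,&p=3,\end{cases}\qquad m=2^{r+J}n .$$

Then $H/n\le\delta\le2H/n$. Let $K=O(n)$ be the smallest power of two that exceeds $(t_{max}+H)/\delta$.

For each *level* $j=0,\dots,r+J$, cut the steps into consecutive *$j$-periods* of $b\cdot2^{\max\{0,j-r\}}$ steps, of which the last may be shorter. Let $i(j)$ be the first step of the $j$-period containing step $i$. The $n$ periods of level $0$ are called *blocks*.

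▶ **Definition 9.** *A* code *consists of numbers $A_0,\dots,A_{n-1}\in\{0,\dots,K-1\}$, one per block, with $A_{l+1}-A_l\in\{0,1\}$, and of one bit per $j$-period for every level $j\ge1$. If step $i$ lies in block $l$ and its periods carry the bits $z_1,\dots,z_{r+J}$, its estimated delay and its tangent point are*

$$\hat d_i=\delta\Big(A_l+\sum_{j=1}^{r+J}2^{-j}z_j\Big),\qquad c_i=\zeta\big(\max\{0,\ t_{max}+i\theta-\hat d_i\}\big). \tag{3}$$

▶ **Lemma 10.** *Every plan has a code such that $e_i=|d_i-\hat d_i|\le2\rho$ for all steps $i$. For $p=3$, this code also satisfies*

$$\theta\sum_{i=s}^{t-1}e_i^2\le17\delta\rho^2+4(J+1)\delta\rho\,(d_t-d_s)\qquad\text{for all }0\le s\le t\le T. \tag{4}$$

**Proof.** Let $D_j(i)=\lfloor2^jd_i/\delta\rfloor$. Give the block of step $i$ the number $D_0(i(0))$, and give its $j$-period the bit $D_j(i(j))\bmod2$. In other words, each binary digit of $d_i/\delta$ is read at the start of its own period. This is a code, since the delay grows by at most $\delta$ per block.

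Call level $j$ *stale* at step $i$ if $D_j(i)\ne D_j(i(j))$. If $j\ge1$ and none of the levels $0,\dots,j-1$ is stale, then $d_i/\delta$ and $\hat d_i/\delta$ share their integer part and their first $j-1$ digits. In that case $e_i\le2^{1-j}\delta$. In any case, $d_i$ and $\hat d_i$ both lie in $[A_l\delta,(A_l+2)\delta)$, so $e_i\le2\delta$. Levels below $r$ are never stale, because $r>0$ implies $b=1$. Therefore

- $e_i\le2^{1-j}\rho$ if the smallest stale level is $r+j$, where $0\le j\le J$, and
- $e_i\le2^{-J}\rho$ if no level is stale.

This proves $e_i\le2\rho$.

Now let $p=3$ and $\sigma=d_t-d_s$. The steps without a stale level contribute at most $H4^{-J}\rho^2\le\delta\rho^2$ to the left side of (4).

Fix $j$ and consider the $(r+j)$-periods that contain a step of $[s,t)$ at which level $r+j$ is stale. At most one of them starts before $s$. Each of the others contains an increase of $D_{r+j}$ between two steps of $[s,t)$. This function is integral and non-decreasing, and it grows by at most $2^j\sigma/\rho+1$ from $s$ to $t$. So there are at most $2^j\sigma/\rho+2$ such periods, each of duration at most $2^j\delta$. The steps with smallest stale level $r+j$ thus contribute at most

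$$(2^j\sigma/\rho+2)\cdot2^j\delta\cdot4^{1-j}\rho^2=4\delta\rho\sigma+2^{3-j}\delta\rho^2 .$$

Summing over $j=0,\dots,J$ yields (4). ◀

The concave part $h$ is interpolated as in [4]. We estimate the error directly, since the bound in [4, Proposition 12] omits the curvature caused by the kink of $f$ at $y_V$. By Lemma 2, $h'$ is continuous and non-increasing with values in $[-(L+\kappa)\theta,0]$. We can therefore cut $[0,y_{max}]$ into at most $2m$ intervals of length at most $1/m$, on each of which $h'$ varies by at most $(L+\kappa)\theta/m$. The linear interpolant $\tilde h$ on this grid is concave and non-increasing. It satisfies $h-\theta\eta\le\tilde h\le h$ with $\eta=(L+\kappa)/m^2$.

Given a code, let

$$G_i(x)=\tilde h(x)+\frac{\kappa\theta}{2}\,(2c_ix-c_i^2).$$

All slopes of $G_i$ are at most $\kappa\theta$, and on $[0,y_{max}]$ we have

$$\Delta\zeta(x)-\theta\eta-\frac{\kappa\theta}{2}(x-c_i)^2\le G_i(x)\le\Delta\zeta(x). \tag{5}$$

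▶ **Definition 11.** *Let $S$ be the set of all $x\in[0,y_{max}]^{T+1}$ for which there is a code with $0\le\varphi_i(x)\le G_i(x_i)$ for all steps $i$.*

By (5), $S\subseteq Y$. No constraint is needed to make the code agree with $x$.

▶ **Lemma 12.** *$S$ has a mixed-binary linear formulation with $(r+2)n+O(\log(2n))$ binary variables and $O(Tm)$ variables and constraints in total.*

**Proof.** The binary variables are the vector $z^0$ of the $\log_2K$ digits of $A_0$, the $n-1$ differences $z_l^+=A_{l+1}-A_l$, and the period bits. There are at most $rn+\sum_{j=1}^J\lceil n/2^j\rceil\le(r+1)n+J$ period bits.

For a fixed binary vector $\omega$, the Hamming distance $\operatorname{dist}(\omega,z)$ is an affine function of the binary vector $z$. For each block $l$ and $0\le a<K$ we introduce a continuous variable $\alpha_{l,a}\ge0$, and we put $\alpha_{l,K}=0$. We require

$$\sum_a\alpha_{l,a}=1,\qquad\alpha_{0,a}\ge1-\operatorname{dist}(\operatorname{bin}(a),z^0),$$

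and, for $l<n-1$,

$$\alpha_{l+1,a}\ge\alpha_{l,a}-z_l^+,\qquad\alpha_{l+1,a+1}\ge\alpha_{l,a}+z_l^+-1 .$$

By induction on $l$, these constraints hold exactly if all $A_l$ are below $K$ and $\alpha_{l,a}$ is the indicator of $A_l=a$.

Let step $i$ lie in block $l$, and let $z(i)$ be the vector of its period bits. We introduce a continuous variable $q_i$ and require

$$\varphi_i(x)\ge0,\qquad\varphi_i(x)-\kappa\theta q_i/2\le\tilde h(x_i).$$

The second condition amounts to at most $2m$ linear inequalities. For each $a<K$ and $\omega\in\{0,1\}^{r+J}$, let $\bar c$ be the tangent point that (3) assigns to step $i$ when $A_l=a$ and $z(i)=\omega$. We add

$$q_i\le2\bar cx_i-\bar c^2+(1-\alpha_{l,a})+\operatorname{dist}(\omega,z(i)).$$

The row that matches the code reads $q_i\le2c_ix_i-c_i^2$. It implies all other rows, because $2c_ix_i-c_i^2\le x_i^2\le2\bar cx_i-\bar c^2+1$. There are $2^{r+J}K=O(m)$ such rows per step. The variables $\alpha$ and their constraints number $O(n^2)=O(Tm)$. The bounds $0\le x_i\le y_{max}$ complete the formulation. ◀

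▶ **Lemma 13.** *There are constants $n_0$ and $C$ such that $S$ has error at most $C\,4^{-r}n^{-p}$ whenever $n\ge n_0$.*

**Proof.** Since $S\subseteq Y$, we only have to approximate a given plan $y$ by a point of $S$. Take the code from Lemma 10. Then $|y_i-c_i|\le f_{CC}e_i$. Put

$$\ell_i=\theta\eta+\frac{\kappa\theta}{2}f_{CC}^2e_i^2 .$$

By (5) and the bound on the slopes of $G_i$,

$$G_i(x)\ge\Delta\zeta(y_i)-\ell_i-\kappa\theta(y_i-x)\qquad\text{for }0\le x\le y_i. \tag{6}$$

Since $e_i\le2\rho$, we have $\ell_i/\theta=O(4^{-r}n^{-2})$. With the unused increments $u_i$ of $y$, define

$$B=\sum_{i=0}^{T-1}\ell_i\quad\text{for }p=2,\qquad B=\max_{0\le s\le t\le T}\ \sum_{i=s}^{t-1}(\ell_i-u_i)\quad\text{for }p=3 .$$

We claim that $B=O(4^{-r}n^{-p})$. This is clear for $p=2$. For $p=3$, Observation 4 and (4) give

$$\sum_{i=s}^{t-1}(\ell_i-u_i)\le H\eta+9\kappa f_{CC}^2\delta\rho^2+\big(2\kappa f_{CC}^2(J+1)\delta\rho-\mu\big)(d_t-d_s).$$

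As $(J+1)\delta\rho=O(n^{-2}\log(2n))$, the last term is non-positive if $n_0$ is large enough. The other two terms are $O(4^{-r}n^{-3})$, which proves the claim.

We now follow $y$ greedily. Set $x_0=y_0$, write $w_i=y_i-x_i$, and choose

$$\varphi_i(x)=\begin{cases}\min\{G_i(x_i),\ \varphi_i(y)\},&p=2,\\ \min\{G_i(x_i),\ \varphi_i(y)+w_i\},&p=3.\end{cases}$$

We show by induction on $t$ that $x_0\le\dots\le x_t$ and $0\le w_t\le B(1+\kappa\theta)^t$. This is trivial for $t=0$. Suppose it holds for all indices below $t$. For $i<t$, Lemma 2(i) and (6) give

$$G_i(x_i)\ge\theta\big(\mu-\ell_i/\theta-\kappa Be^{\kappa H}\big).$$

The right side is non-negative if $n_0$ is large enough, so $\varphi_i(x)\ge0$. The choice of $\varphi_i(x)$ and (6) further imply

$$\begin{aligned}w_i\le w_{i+1}&\le(1+\kappa\theta)w_i+\ell_i&&\text{for }p=2,\\ 0\le w_{i+1}&\le\max\{0,\ (1+\kappa\theta)w_i+\ell_i-u_i\}&&\text{for }p=3.\end{aligned}$$

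For $p=2$ we sum these inequalities over all $i<t$. For $p=3$ we sum them over $s\le i<t$, where $s\le t$ is the last index with $w_s=0$. In that range $w_{i+1}>0$, so the maximum is attained by its second argument. In both cases,

$$w_t\le B+\kappa\theta\sum_{i<t}w_i\le B(1+\kappa\theta)^t,$$

which completes the induction.

Hence $x\in S$ and $0\le y_i-x_i\le Be^{\kappa H}$ for all $i$. For $p=2$ we also have $x_0=y_0$ and $\varphi_i(x)\le\varphi_i(y)$, as replacement requires. ◀

▶ **Theorem 14.** *Let $f$ be any profile. For all sufficiently large $T$ and all sufficiently small $\varepsilon>0$, there is a safe mixed-binary linear model with error at most $\varepsilon$ that has $O(\psi(T,\varepsilon^{-1/p}))$ binary variables and $O(T\varepsilon^{-1/2})$ variables and constraints.*

**Proof.** Let $N=(C/\varepsilon)^{1/p}$ and assume $T,N\ge n_0$.

If $T\ge N$, choose $r=0$ and $b=\lfloor T/N\rfloor$. Then $N\le n\le2N+1$. The number of binary variables is $O(N)$, and $N\le\psi(T,N)$.

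If $T<N$, choose $b=1$ and $r=\lceil\frac p2\log_2(N/T)\rceil$. Then $n=T$, and the number of binary variables is $O((r+1)T)=O(\psi(T,N))$.

In both cases $N^p\le4^rn^p=O(N^p)$. So the error is at most $\varepsilon$ by Lemma 13. Moreover $m\le2^{r+1}n^{p/2}=O(\varepsilon^{-1/2})$, and Lemma 12 gives the size. ◀

Theorems 8 and 14 prove (1). The result extends to $V$ vehicles with the same profile and window. A joint model of $Y^V$ may share its variables among the vehicles in any way. Its error is defined by requiring tracking or replacement for every vehicle, so energy limits are imposed per vehicle.

▶ **Corollary 15.** *Let $f$ be a non-concave profile. For all $V\ge1$, all sufficiently large $T$ and all sufficiently small $\varepsilon>0$, the minimum number of integer variables in a model of $Y^V$ with error at most $\varepsilon$ is*

$$\Theta\big(VT\log(1+\varepsilon^{-1/p}/T)\big).$$

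*The constants and thresholds depend only on $f$, $y_{max}$ and $H$. For $T\ge\varepsilon^{-1/2}$, this is $\Theta(V\varepsilon^{-1/2})$ for the budget error and $\Theta(V\varepsilon^{-1/3})$ for the tracking error.*

**Proof.** For the upper bound, take $V$ copies of the model from Theorem 14. For the lower bound, repeat the proof of Lemma 7 with words of length $Vn$, using $n$ letters per vehicle. If $k<\frac{Vn}{4}\log_2R$, two words of the same parity class differ in more than $Vn/4$ positions. More than $n/4$ of these belong to one vehicle, and the rest of that proof applies to this vehicle. The parameters from Theorem 8 then give the claim. ◀

These bounds concern models that describe all plans, so that they remain accurate when side constraints are added. They do not address a single fixed instance, the strength of linear relaxations, or profiles with convex kinks. Among the profiles of Definition 1, they show that the convexity theorem of [4] cannot be extended on fine time grids. Any interval of positive curvature below the cut-off raises the number of integer variables from zero to the order given in (1).

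## References

1 B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 84:869–912, 2022. arXiv:2011.08823.

2 A. Cevallos, S. Weltge, and R. Zenklusen. Lifting Linear Extension Complexity Bounds to the Mixed-Integer Setting. In *Proceedings of SODA 2018*, 2018. arXiv:1712.02176.

3 A.N. Kolmogorov and V.M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959. (Russian).

4 F. Löbel, R. Borndörfer, and S. Weider. Non-Linear Charge Functions for Electric Vehicle Scheduling with Dynamic Recharge Rates. In *ATMOS 2023*, OASIcs, pages 15:1–15:6, 2023. doi:10.4230/OASIcs.ATMOS.2023.15.

5 F. Löbel, R. Borndörfer, and S. Weider. Electric Bus Scheduling with Non-Linear Charging, Power Grid Bottlenecks, and Dynamic Recharge Rates, 2024. arXiv:2407.14446.

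6 M. Lubin, J.P. Vielma, and I. Zadik. Mixed-Integer Convex Representability. *Mathematics of Operations Research*, 47(1):720–749, 2022. arXiv:1706.05135.

7 A. Montoya, C. Guéret, J.E. Mendoza, and J.G. Villegas. The electric vehicle routing problem with nonlinear charging function. *Transportation Research Part B: Methodological*, 103:87–110, 2017.

8 J.P. Vielma and G.L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, 128:49–72, 2011.

9 A.L. Yuille and A. Rangarajan. The Concave-Convex Procedure. *Neural Computation*, 15(4):915–936, 2003.

10 N. Zheng, J. Jaworski, and B. Xu. Arbitraging Variable Efficiency Energy Storage using Analytical Stochastic Dynamic Programming, 2021. arXiv:2108.06000.
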